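# Posterior Concentration under Expected Batch Optimal Transport: Counterexamples and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flow matching (FM) from a Gaussian to a finite dataset, the target velocity is determined by the posterior law of the data point given the current state. Boïté, Delon and Nadjahi observed numerically that this posterior concentrates faster when optimal transport (OT) is solved on larger minibatches, and left a proof open. We show that no general result of this kind holds. Given any finite list of continuous nondecreasing curves, we construct one dataset and increasing batch sizes whose concentration curves approximate them in the prescribed order. In particular, a larger batch can turn a posterior that is concentrated on all of $[\delta,1-\delta]$ into one that is diffuse on all of it. We then find the worst case relative to the independent coupling: batches of size $k$ multiply the posterior error by at most $k$, and three atoms on the line come arbitrarily close to this factor. Entropic OT, in contrast, never increases this error. We finally show that monotonicity in $k$ does hold on average over time for equidistant atoms, and near the terminal time for generic atoms.

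## 1 Introduction

Minibatch optimal transport replaces one large transport problem by many small random ones (Fatras et al., 2020). It is widely used to pair noise with data in flow matching (Lipman et al., 2023; Liu et al., 2023), with the aim of making the regression target less ambiguous (Pooladian et al., 2023; Tong et al., 2024). Averaging the matchings over batches of size $k$ gives the expected batch OT plan $\overline\pi_k$. For a Gaussian source and a finite target, Boïté et al. (2026) proved convergence rates for this plan and showed that it defines a well-posed flow. Jeon (2026) then obtained the exact order $k^{-3/2}$ of its squared Wasserstein distance to the OT plan.

The ambiguity left at time $t$ is measured by the expected largest posterior weight $P_k(t)$. For the independent coupling, $k=1$, concentration of the posterior has been studied in connection with memorization (Biroli et al., 2024; Bertrand et al., 2025; Dodson et al., 2026). Boïté et al. (2026, Section 4.3) prove a quantitative bound for $k=1$. They also find numerically that $P_k(t)$ increases with $k$, and leave the analysis of this effect to future work.

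Other evidence points in the same direction. The transport cost of $\overline\pi_k$ is nonincreasing in $k$, its excess over the optimum bounds the time-integrated FM loss (Pooladian et al., 2023), and measured gradient variances fall with $k$ (Chen and Levine, 2026). To our knowledge, however, it was not known whether $P_k(t)$ must increase with $k$, or even whether $P_k(t)\geqslant P_1(t)$. We answer both questions negatively and determine how badly each can fail.

**Contributions.**

1. In Section 3.1, we show that finitely many concentration curves of a single dataset can be prescribed independently of one another. A larger batch can therefore take $P_k$ from nearly $1$ to nearly $0$ on $[\delta,1-\delta]$, and multiply the FM loss at these times by an arbitrary factor.
2. In Section 3.3, we show that the factor $k$ in the bound $1-P_k\leqslant k(1-P_1)$ is optimal. One three-atom target nearly attains it for all $k$ up to any given size.
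3. In Section 4, we prove two forms of monotonicity that remain true. We also show that an entropic plan always concentrates at least as fast as the independent coupling, which separates entropic from minibatch regularization.

## 2 Background on minibatch OT and posterior concentration

### 2.1 Reminders on the expected batch OT plan

In every dimension, $\mu$ denotes the standard Gaussian measure and $\varphi$ its density. We write $\Phi$ for the one-dimensional Gaussian distribution function, and $[n]=\{1,\dots,n\}$. The target is $\nu=\sum_{j=1}^Mq_j\delta_{v_j}$, with $M\geqslant2$, positive weights and distinct atoms. Let $\mathrm{sep}$ be the smallest distance between two atoms, and $T^\star$ the quadratic OT map from $\mu$ to $\nu$.

Draw $X^1,\dots,X^k\sim\mu$ and $Y^1,\dots,Y^k\sim\nu$ independently. A permutation $\sigma$ is optimal when it maximizes the *score* $\sum_i\langle X^i,Y^{\sigma(i)}\rangle$. Ties between different sequences $(Y^{\sigma(i)})_i$ occur only on hyperplanes. The optimal sequence is therefore almost surely unique, even when $X^1$ is fixed.

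The plan $\overline\pi_k$ is the law of $(X^1,Y^{\sigma(1)})$, and $\overline\pi_1=\mu\otimes\nu$. Translating the atoms, or multiplying them by a positive number, does not change $\sigma$.

We use two results of Boïté et al. (2026, Section 3.2 and Appendix A.4.3), valid for every finite target.

- **(F1)** The cost bias $b_k=\int\|x-y\|^2\,\mathrm d\overline\pi_k-W_2^2(\mu,\nu)$ is nonincreasing in $k$, and $b_k=O(k^{-1})$.
- **(F2)** $\overline\pi_k(\{(x,y):y\neq T^\star(x)\})\to0$ as $k\to\infty$.

### 2.2 Reminders on posterior concentration

Let $\pi$ be a coupling of $\mu$ and $\nu$, let $(X,Y)\sim\pi$, and set $X_t=(1-t)X+tY$. For $t\in[0,1)$, define
$$
P^\pi(t)=\mathbb E\Big[\max_j\mathbb P(Y=v_j\mid X_t)\Big],\qquad P_k=P^{\overline\pi_k}.
$$
We call $1-P^\pi(t)$ the *posterior error*. Throughout, $s=t/(1-t)$, so that observing $X_t$ amounts to observing $W=X+sY$. Set $a_j(x)=\mathbb P(Y=v_j\mid X=x)$ and $g_j(w)=(\varphi a_j)(w-sv_j)$. Bayes' formula gives
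$$
P^\pi(t)=\int\max_jg_j(w)\,\mathrm dw=\max_{\hat y}\ \mathbb P\big(\hat y(W)=Y\big), \tag{1}
$$
where the maximum is over measurable guessing rules. In particular, $P^\pi(t)$ is $1$-Lipschitz in $\pi$ for the total variation (TV) distance.

The FM velocity is $u_t(X_t)=\mathbb E[Y-X\mid X_t]$. Under $\overline\pi_k$, the smallest regression loss at time $t$ is
$$
\mathcal L_k(t)=\mathbb E\|Y-X-u_t(X_t)\|^2=(1-t)^{-2}\,\mathbb E\big\|Y-\mathbb E[Y\mid W]\big\|^2 .
$$

## 3 Posterior concentration and batch size: counterexamples and sharp bounds

### 3.1 Arbitrary concentration curves

Our main result is proved in Appendix A.3. The target is uniform, as for a dataset, and no order is assumed between the curves.

**Proposition 1 (Concentration curves can be prescribed).** *Let $\delta\in(0,1/2)$, and let $F_1,\dots,F_L:[\delta,1-\delta]\to[0,1]$ be continuous and nondecreasing. There exist a dimension $d$, a uniform measure $\nu$ on a finite subset of $[-1,1]^d$, and batch sizes $k_1<\dots<k_L$ such that*
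$$
|P_{k_\ell}(t)-F_\ell(t)|\leqslant\delta\qquad\text{for all }\ell\in[L]\text{ and }t\in[\delta,1-\delta].
$$

As $k$ grows, the posterior can thus switch between concentrated and diffuse any number of times. Two curves can also cross any number of times. The training loss behaves no better, as we show in Appendix A.4.

**Corollary 2 (A larger batch can remove concentration).** *For every $\delta\in(0,1/2)$, there exist a uniform finite target and batch sizes $k<k'$ such that, for all $t\in[\delta,1-\delta]$,*
$$
P_k(t)\geqslant1-\delta,\qquad P_{k'}(t)\leqslant\delta,\qquad \mathcal L_{k'}(t)\geqslant\delta^{-1}\mathcal L_k(t).
$$

### 3.2 From batch sizes to hyperplane arrangements

Proposition 1 rests on a reduction to geometry. A *code* is a list $u=(u_1,\dots,u_r)$ of distinct vectors. For a set $C$ with $\mu(C)>0$, let $\mathsf S(C,u)$ be the best probability of guessing $I$ from $X+u_I$. Here $X\sim\mu(\cdot\mid C)$, and $I$ is independent and uniform on $[r]$. The *cells* of a finite set of hyperplanes are the connected components of the complement of their union.

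**Lemma 3 (Realization of nested arrangements).** *Let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_L$ be finite sets of affine hyperplanes in $\mathbb R^d$, and let $\mathcal C$ be the set of cells of $\mathcal H_L$. For $c\in\mathcal C$, let $c^{(\ell)}$ be the cell of $\mathcal H_\ell$ containing $c$, and let $u_c$ be a code of size $r\geqslant2$. For all $\eta,s_0>0$, there exist a uniform finite target in $\mathbb R^{d+L}$ and $k_1<\dots<k_L$ such that*
$$
\Big|P_{k_\ell}(t)-\sum_{c\in\mathcal C}\mu(c)\,\mathsf S\big(c^{(\ell)},s\,u_c\big)\Big|\leqslant5\eta
\qquad\text{for all }\ell\in[L]\text{ and }s\geqslant s_0 .
$$

The proof is in Appendices A.1 and A.2. It encodes the arrangements at decreasing scales and inserts an auxiliary coordinate after each one. This coordinate hides all finer scales from the matching until the batch is much larger.

It remains to make a smaller cell less informative. Condition $m$ independent Gaussian pairs $(\xi_p,\zeta_p)$ on $\xi_p+\zeta_p>0$. The smallest of these sums has order $1/m$. A shift of every $\xi_p$ by order $1/m$ is therefore detectable, although its Euclidean length is only of order $m^{-1/2}$. This is the classical effect of a jump in a density (Ibragimov and Has'minskii, 1981).

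Now condition further on $\zeta_p>R$, with $R$ large. The sample moves away from the jump, and the shift becomes undetectable. This second condition is rare, but with enough pairs most cells satisfy it on some $m$ of them. Each cell places its code on those pairs. We use one direction per message, as in orthogonal signalling (Gallager, 1968), to obtain a sharp transition in time.

### 3.3 Comparison with the independent coupling

Proposition 1 uses large batches and high dimension. Monotonicity already fails on the line, starting from $k=1$. The next result, proved in Appendix A.5, gives the exact worst case.

**Proposition 4 (Sharp factor $k$).**

1. *For every target, every $k$ and every $t$, we have $1-P_k(t)\leqslant k\,(1-P_1(t))$.*
2. *For all $t,\delta\in(0,1)$ and $K\geqslant1$, there is a three-atom target on $\mathbb R$ such that*
$$
1-P_k(t)\geqslant(k-\delta)\,(1-P_1(t))\qquad\text{for all }k\in[K].
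$$
*In particular, $P_1(t)>P_2(t)>\dots>P_K(t)$.*

## 4 When transport improves posterior concentration

This section gives three positive results, proved in Appendix B.

### 4.1 Equidistant atoms

**Proposition 5 (Integrated error and cost bias).** *For every target and every $k$,*
$$
\int_0^1\frac{1-P_k(t)}{(1-t)^2}\,\mathrm dt\leqslant\frac{b_k}{\mathrm{sep}^2}.
$$
*Equality holds if $\nu$ is uniform and all distances between atoms are equal. In that case, the integral is nonincreasing in $k$.*

Up to a factor $2$, the inequality also follows from the loss bound of Pooladian et al. (2023). It is the equality case that yields monotonicity. The ratios of distances between a fixed number of random points of $[-1,1]^d$ tend to $1$ as $d\to\infty$. This case is thus an idealization of the experiment of Boïté et al.

### 4.2 Late times

Assume that the closest pair of atoms, say $\{v_1,v_2\}$, is unique, and set $e=(v_2-v_1)/\mathrm{sep}$. Assume also that no other atom has the same coordinate along $e$ as $v_1$ or $v_2$. Both conditions hold for almost every configuration. Let
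$$
\alpha_1=\nu\{y:\langle y-v_1,e\rangle\leqslant0\},\qquad
\alpha_2=\nu\{y:\langle y-v_2,e\rangle\geqslant0\},\qquad
A_{i,k}=\alpha_i^k-(\alpha_i-q_i)^k .
$$

**Proposition 6 (Terminal asymptotics).** *Under these assumptions, for every fixed $k$, as $t\uparrow1$,*
$$
1-P_k(t)\sim2\sqrt{A_{1,k}A_{2,k}}\;\Phi(-s\,\mathrm{sep}/2),
\qquad\text{and}\qquad
\lim_{t\uparrow1}\frac{1-P_{k+1}(t)}{1-P_k(t)}<\frac{k+1}{2k}\leqslant1 .
$$

Hence $P_{k+1}(t)>P_k(t)$ for $t$ close enough to $1$. By Proposition 4, how close must depend on the target.

### 4.3 Entropic regularization

Let $\pi_\varepsilon$ minimize $\int\|x-y\|^2\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)$ over couplings of $\mu$ and $\nu$. Boïté et al. (2026, Section 3.3) note that $\overline\pi_k$ and $\pi_\varepsilon$ look qualitatively different. Together with Proposition 4, the next result gives a precise difference.

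**Proposition 7 (Entropic plans dominate the independent coupling).** *For every target, every $\varepsilon>0$ and every $t\in[0,1)$, we have $P^{\pi_\varepsilon}(t)\geqslant P_1(t)$.*

The proof joins the two couplings by the Ornstein–Uhlenbeck semigroup. It is inspired by the heat-flow argument of Kim and Milman (2012), and by the formula of Csikós (1998), which writes the variation of the volume of a union of balls as a sum over pairs.

## 5 Conclusion

The monotonicity of the batch OT cost does not pass to posterior concentration. The curves at different batch sizes can be prescribed freely, and the posterior error can exceed that of the independent coupling by any factor below $k$. A theorem explaining the observed gains must therefore restrict the geometry of the data, as in Proposition 5, or hold in a regime that depends on the target, as in Proposition 6.

**Limitations and future directions.**

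- The targets of Proposition 1 have widely separated scales, and we give no explicit bound on their size. We do not claim that image datasets behave in this way.
- Proposition 1 does not prescribe $P_1$, and the errors in Proposition 4 are small in absolute terms. We do not know whether $P_1(t)-P_k(t)$ can approach $1$.
- All results concern exact posteriors. They do not describe trained networks.

## A Proofs for Section 3

We first show how one coordinate hides all finer scales (A.1), and iterate this to prove Lemma 3 (A.2). We then build the arrangements (A.3), treat the loss (A.4), and analyze the three-atom example (A.5).

### A.1 Hiding the finer scales

Split the source as $(G,Z,\tilde Z)\in\mathbb R^{d_1}\times\mathbb R\times\mathbb R^{d_2}$, where $d_2\geqslant0$. Let $T$ be the gradient of a convex function on $\mathbb R^{d_1}$, with finitely many values outside a null set. Fix $\eta>0$. Given $k$, $N$ and $\epsilon>0$, call a target *admissible* if it is the law of
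$$
Y=\big(V(\omega),\ \epsilon J(\omega),\ 0\big)+\epsilon^2U(\omega,I),
$$
where the following conditions hold.

- The random label $\omega$ takes finitely many values, and $I$ is independent of $\omega$ and uniform on $[r]$.
- $V(\omega)$ has law $T_\sharp\mu$, and $J(\omega)\in[N]$ satisfies $\max_j\mathbb P(J=j)\leqslant\eta/k^2$.
- $\|U\|\leqslant1$, and $Y$ determines $(\omega,I)$.

We then view $\overline\pi_k$ as a law of $(G,Z,\tilde Z,\omega,I)$.

**Lemma 8.** *For every large enough $k$ and every $N$, there is $\epsilon_0=\epsilon_0(T,\eta,k,N,d_2)>0$ with the following property. For $\epsilon\leqslant\epsilon_0$ and every admissible target, $\overline\pi_k$ is within $3\eta$ in TV of a law under which:*

1. *$\omega$ has its original distribution;*
2. *$I$ is uniform and independent of $(G,Z,\tilde Z,\omega)$;*
3. *given $(Z,\tilde Z,\omega)$, the law of $G$ is $\mu(\cdot\mid T=V(\omega))$.*

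*Proof.* Batch elements carry superscripts.

**Step 1: A two-stage matching.** Solve OT between $(G^i)$ and $(V^j)$, and let $\hat V^i$ be the value assigned to source $i$. By Brenier's theorem, $T$ is the OT map from $\mu$ to $T_\sharp\mu$. By (F2), for all large $k$,
$$
\mathbb P\big(\hat V^1\neq T(G^1)\big)\leqslant\eta. \tag{2}
$$
For each value $v$, let $n_v$ be the number of targets with $V^j=v$. Match them to the sources with $\hat V^i=v$ by sorting the $J^j$ and the $Z^i$, breaking ties by index. Call the resulting permutation $\sigma_0$.

**Step 2: This matching is usually optimal.** The $J^j$ are distinct with probability at least $1-\eta$. Suppose that they are, and let $\sigma\neq\sigma_0$. The score of $\sigma_0$ minus that of $\sigma$ is
$$
\Delta_1+\epsilon\Delta_2+\epsilon^2\Delta_3,\qquad |\Delta_3|\leqslant2\sum_i\|(G^i,Z^i,\tilde Z^i)\|,
$$
where the three terms come from $V$, $J$ and $U$. Almost surely, $\Delta_1>0$ unless $\sigma$ also assigns $\hat V^i$ to every source $i$. In the latter case $\Delta_1=0$, and $\Delta_2>0$ by the strict rearrangement inequality.

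There are finitely many choices of $\sigma$ and of the sequences $(V^j)$ and $(J^j)$. Hence $\sigma_0$ is the unique optimal permutation whenever $\epsilon<\epsilon^*$, for an almost surely positive threshold $\epsilon^*$ that depends on the batch only through its sources. Choose $\epsilon_0$ with $\mathbb P(\epsilon^*\leqslant\epsilon_0)\leqslant\eta$. Replacing the optimal permutation by $\sigma_0$ then changes the plan by at most $2\eta$.

**Step 3: The law of a matched pair.** Since $\sigma_0$ does not involve the $I^j$, the variable $I^{\sigma_0(1)}$ is uniform and independent of all sources and of all the $\omega^j$.

Condition on $(G^i)$ and $(V^j)$, and write $v=\hat V^1$. The pairs $(Z^i,\tilde Z^i)$ remain independent Gaussians. The $n_v$ labels with $V^j=v$ are independent of them, and are i.i.d. with the law of $\omega$ given $V=v$. The conditional law of $(Z^1,\tilde Z^1,\omega^{\sigma_0(1)})$ therefore depends only on $v$ and $n_v$. Call it $\kappa_{v,n_v}$, and set $\kappa_{v,0}=\kappa_{v,1}$. The rank of $Z^1$ in its group is uniform, so the $\omega$-marginal of $\kappa_{v,n}$ is the law of $\omega$ given $V=v$.

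By (2), replacing $v=\hat V^1$ by $v=T(G^1)$ in this description costs at most $\eta$ in TV. The counts $(n_v)$ are independent of $G^1$. The new law is thus obtained by drawing $G\sim\mu$, setting $v=T(G)$, and drawing $(Z,\tilde Z,\omega)$ from $\mathbb E[\kappa_{v,n_v}]$. Under it, $V(\omega)=T(G)$, and $G$ is independent of $(Z,\tilde Z,\omega)$ given $T(G)$. The three properties follow. ∎

### A.2 Realization of nested arrangements (Lemma 3)

*Proof.* **Step 1: The target.** Represent each hyperplane by an affine function $h$, and set
$$
T_\ell=\sum_{h\in\mathcal H_\ell}\operatorname{sign}(h)\nabla h .
$$
This is the gradient of the convex function $\sum_{h\in\mathcal H_\ell}|h|$, and it is constant on the cells of $\mathcal H_\ell$. Moreover,
$$
\langle T_\ell(x)-T_\ell(x'),x-x'\rangle=\sum_{h\in\mathcal H_\ell}\big(\operatorname{sign}h(x)-\operatorname{sign}h(x')\big)\big(h(x)-h(x')\big)\geqslant0,
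$$
with strict inequality when $x$ and $x'$ lie in different cells. Thus, for any positive coefficients $\lambda_j$, the level sets of $\sum_{j\leqslant\ell}\lambda_jT_j$ are the cells of $\mathcal H_\ell$, up to null sets.

Define a label $\omega=(c,J_1,\dots,J_L)$ as follows. The cell $c\in\mathcal C$ has probability $\mu(c)$. Given $c$, the $J_\ell$ are independent, $J_\ell$ is uniform on $[N_\ell]$ for $\ell<L$, and $J_L$ is uniform on $[\,\lceil N_L\mu(c)\rceil\,]$. In all cases, $\mathbb P(J_\ell=j)\leqslant|\mathcal C|/N_\ell$. With $I$ independent and uniform on $[r]$, put
$$
Y_0=\Big(\sum_{\ell=1}^L\lambda_\ell T_\ell(c)+\lambda\,u_{c,I},\ \ \epsilon_1J_1,\ \dots,\ \epsilon_LJ_L\Big)
=B(\omega)+\lambda\,(u_{c,I},0).
$$
The map $B$ is injective. For small $\lambda$, the vector $Y_0$ therefore determines $(\omega,I)$. Write the source as $(X,Z_1,\dots,Z_L)$.

**Step 2: Choice of parameters.** We choose them in the order
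$$
\lambda_1,\ k_1,\ N_1,\ \epsilon_1,\quad\lambda_2,\ k_2,\ N_2,\ \epsilon_2,\quad\dots,\quad\epsilon_L,\quad\lambda .
$$
Each of $\lambda_\ell$, $\epsilon_\ell$ and $\lambda$ is taken so small that its term in $Y_0$ has norm at most $\epsilon_j^2/(2L)$, for every $\epsilon_j$ chosen before it.

Once $\lambda_\ell$ is chosen, apply Lemma 8 with $G=(X,Z_1,\dots,Z_{\ell-1})$, $Z=Z_\ell$ and
$$
T(G)=\Big(\sum_{j\leqslant\ell}\lambda_jT_j(X),\ \epsilon_1\lceil N_1\Phi(Z_1)\rceil,\ \dots,\ \epsilon_{\ell-1}\lceil N_{\ell-1}\Phi(Z_{\ell-1})\rceil\Big).
$$
This map is the gradient of a convex function. Take $k_\ell$ larger than the previous batch sizes and large enough for the lemma. Then take $N_\ell\geqslant k_\ell^2|\mathcal C|/\eta$, and then $\epsilon_\ell\leqslant\epsilon_0$.

The final target is admissible at every stage $\ell$, with
$$
V=\Big(\sum_{j\leqslant\ell}\lambda_jT_j(c),\ \epsilon_1J_1,\dots,\epsilon_{\ell-1}J_{\ell-1}\Big),\qquad J=J_\ell .
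$$
Indeed, $V$ has law $T_\sharp\mu$, and the remaining terms of $Y_0$ have total norm at most $\epsilon_\ell^2$.

The set $\{T=V(\omega)\}$ is the product of $c^{(\ell)}$ with a box. Hence $\overline\pi_{k_\ell}$ is within $3\eta$ of a law $Q_\ell$ under which $c$ has probability $\mu(c)$, $I$ is uniform and independent of everything else, and
$$
X\sim\mu(\cdot\mid c^{(\ell)})\quad\text{given }(\omega,Z_1,\dots,Z_L).
$$

**Step 3: Guessing the atom.** Rescale the target to $Y=Y_0/\lambda$, which preserves the matchings. Guess $\omega$ by rounding $W/s$ to the nearest point $B(\omega')/\lambda$. Since $B$ is injective and does not depend on $\lambda$, there is $\gamma>0$ such that, for small $\lambda$ and all $s\geqslant s_0$, this fails only if the source has norm at least $\gamma/\lambda$. Under any coupling, for some $\gamma'>0$,
$$
\mathbb P(\text{rounding fails})=O\big(e^{-\gamma'/\lambda^2}\big). \tag{3}
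$$
Take $\lambda$ so that this is at most $\eta$. By (1), $P_{k_\ell}(t)$ is then within $\eta$ of the best probability of guessing $I$ from $(W,\omega)$.

Observing $(W,\omega)$ amounts to observing $(\omega,Z_1,\dots,Z_L,X+su_{c,I})$. Under $Q_\ell$, this best probability is exactly $\sum_c\mu(c)\mathsf S(c^{(\ell)},su_c)$. The error so far is at most $4\eta$.

**Step 4: Uniform weights.** Replace the law of $Y$ by the uniform law on its support. This keeps the conditional law given $c$, and gives $c$ probability at least $\mu(c)N_L/(N_L+|\mathcal C|)$. The target thus moves by at most $|\mathcal C|/N_L$ in TV. The law of a batch, and hence $\overline\pi_{k_\ell}$, moves by at most $k_L|\mathcal C|/N_L\leqslant\eta$. ∎

### A.3 Prescribing the curves (Proposition 1)

*Proof.* View each $F_\ell$ as a function of $s\in[s_0,s_1]$, the image of $[\delta,1-\delta]$. Fix an integer $H\geqslant6/\delta$. We will choose three large integers $r$, $m$ and $n$, in this order.

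**Step 1: Thresholds.** For $\theta\in[H]$, define
$$
\tau_{\ell,\theta}=\begin{cases}
s_0/2&\text{if }F_\ell(s_0)\geqslant\theta/H,\\
2s_1&\text{if }F_\ell(s_1)<\theta/H,\\
\min\{s:F_\ell(s)=\theta/H\}&\text{otherwise.}
\end{cases}
$$
For $s\in[s_0,s_1]$, exactly $\lfloor HF_\ell(s)\rfloor$ of these thresholds are at most $s$. For $z>0$, put
$$
\Psi_r(z)=\frac{1-(1-r^{-z})^r}{r^{1-z}},
\qquad\text{so that}\qquad 1-r^{1-z}\leqslant\Psi_r(z)\leqslant\min(1,r^{z-1}).
$$
As $r\to\infty$, $\Psi_r$ tends to $\mathbf 1_{\{z\geqslant1\}}$ uniformly outside any neighborhood of $1$.

For each $\ell$, the thresholds lying in $[s_0,s_1]$ are distinct. Hence some fixed neighborhood of $1$ contains at most one of the ratios $s/\tau_{\ell,\theta}$, whatever $s\in[s_0,s_1]$. We can therefore fix $r$ such that
$$
\Big|\frac1H\sum_{\theta=1}^H\Psi_r(s/\tau_{\ell,\theta})-F_\ell(s)\Big|\leqslant\frac3H
\qquad\text{for all }\ell\in[L]\text{ and }s\in[s_0,s_1]. \tag{4}
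$$

**Step 2: Arrangements and codes.** The space consists of one coordinate $x_0$ and of $Lr$ *blocks*, indexed by $(j,i)\in[L]\times[r]$. Each block is a product of $n$ planes, with coordinates $(\xi_p,\zeta_p)$ for $p\in[n]$. Define $R$ by $\Phi(-R)=m^{-2}$. For $\ell\in[L+1]$, let $\mathcal H_\ell$ consist of:

- the hyperplanes $x_0=\Phi^{-1}(\theta/H)$, for $1\leqslant\theta<H$;
- the hyperplanes $\xi_p+\zeta_p=0$ in all blocks $(j,i)$ with $j\leqslant\ell$;
- the hyperplanes $\zeta_p=R$ in all blocks $(j,i)$ with $j<\ell$.

Let $c$ be a cell of $\mathcal H_{L+1}$, and let $\theta(c)\in[H]$ index its slab in $x_0$. Call a plane *marked* if $\xi_p+\zeta_p>0$ and $\zeta_p>R$ on $c$. Call $c$ *good* if every block has at least $m$ marked planes. For fixed $m$, the total mass of the good cells tends to $1$ as $n\to\infty$.

In each block, select the first $m$ marked planes if $c$ is good, and the first $m$ planes otherwise. Let $e_{j,i}$ have $\xi$-coordinate $1/m$ on the selected planes of block $(j,i)$, and all other coordinates zero. These vectors are orthogonal and have norm $m^{-1/2}$. Set
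$$
u_{c,i}=\sum_{j=1}^L\frac{\sqrt\pi\,\log r}{\tau_{j,\theta(c)}}\;e_{j,i},\qquad i\in[r].
$$
We claim that, as $m\to\infty$,
$$
\mathsf S(c^{(\ell)},su_c)-\Psi_r(s/\tau_{\ell,\theta(c)})\longrightarrow0, \tag{5}
$$
uniformly in $n$, in good $c$, in $\ell\in[L]$ and in $s\in[s_0,s_1]$. The measure $\mu(\cdot\mid c^{(\ell)})$ is a product over $x_0$ and the planes. Only the selected planes are shifted, so the other factors can be ignored.

**Step 3: Blocks with $j\neq\ell$ carry no information in the limit.** If $j>\ell$, the selected planes are standard Gaussian. If $j<\ell$, each is conditioned on $\{\zeta>R,\ \xi+\zeta>0\}$. This law is within $\Phi(-R)=m^{-2}$ in TV of the Gaussian conditioned on $\{\zeta>R\}$ alone, under which $\xi$ is an independent standard Gaussian.

In both cases, a shift by $x\,e_{j,i}$ changes the law of the block by at most $|x|m^{-1/2}+2/m$ in TV. The coefficients $x$ that occur are bounded independently of $m$. Deleting the terms with $j\neq\ell$ from the code thus changes $\mathsf S$ by $O(m^{-1/2})$.

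**Step 4: Blocks with $j=\ell$.** Let $\rho$ be the law of $m$ independent Gaussian planes, each conditioned on $\xi+\zeta>0$. Message $i$ shifts block $(\ell,i)$ by $x\,e_{\ell,i}$, where $x=\sqrt\pi\,z\log r$ and $z=s/\tau_{\ell,\theta(c)}$. The shifted law has density
$$
\Lambda=\mathbf 1\Big\{\min_p(\xi_p+\zeta_p)>\frac xm\Big\}\exp\Big(\frac xm\sum_p\xi_p-\frac{x^2}{2m}\Big)
$$
with respect to $\rho$. The best probability of guessing the message is therefore $\frac1r\mathbb E\max_{i\leqslant r}\Lambda_i$, where the $\Lambda_i$ are independent copies of $\Lambda$ under $\rho$.

We have $\mathbb E[\xi\mid\xi+\zeta>0]=1/\sqrt\pi$. By the law of large numbers, the exponential factor tends in probability to $e^{x/\sqrt\pi}=r^z$. The indicator equals $1$ with probability
$$
\Big(2\Phi\big(-x/(m\sqrt2)\big)\Big)^m\longrightarrow e^{-x/\sqrt\pi}=r^{-z}.
$$
Thus $\Lambda$ converges in law to $r^z$ times a Bernoulli variable of parameter $r^{-z}$. Both $\Lambda$ and this limit are nonnegative with mean $1$, so the sequence is uniformly integrable. It follows that $\frac1r\mathbb E\max_i\Lambda_i\to\Psi_r(z)$.

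The same argument applies along any sequence $z_m\to z>0$. The convergence is therefore uniform on compact subsets of $(0,\infty)$, which proves (5).

**Step 5: Conclusion.** Choose $m$ so that the difference in (5) is at most $1/H$ in absolute value. Then choose $n$ so that the good cells have mass at least $1-1/H$. Apply Lemma 3 to the $L+1$ arrangements with $5\eta=1/H$, and discard the last batch size. Each slab has mass $1/H$, so (4) gives $|P_{k_\ell}-F_\ell|\leqslant6/H\leqslant\delta$.

Finally, apply the linear isometry $y\mapsto(y,\dots,y)/\sqrt D$, with $D$ copies. For large $D$, all atoms lie in the cube. The component of the source orthogonal to the range affects no score and is independent of all other variables. Hence $P_k$ and $\mathcal L_k$ are unchanged. ∎

### A.4 Training loss (Corollary 2)

*Proof.* Run the construction above with $L=2$, $F_1\equiv1$, $F_2\equiv0$ and accuracy $\delta'=\delta/8$. Set $k=k_1$ and $k'=k_2$. The bounds on $P_k$ and $P_{k'}$ follow.

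The thresholds do not depend on $\theta$, so any two atoms with the same label $\omega$ are at the same distance $\Delta$. For small $\lambda$ in Appendix A.2, we have $\mathrm{sep}=\Delta$, and the support has diameter $O(1/\lambda)$.

A law with weights $p_j$ on the atoms has variance
$$
\tfrac12\sum_{i,j}p_ip_j\|v_i-v_j\|^2\geqslant\tfrac12\Delta^2\big(1-\max_jp_j\big).
$$
Applying this to the posterior gives $(1-t)^2\mathcal L_{k'}(t)\geqslant\Delta^2(1-\delta')/2$.

For batch size $k$, estimate $Y$ as follows. Obtain a label by rounding, as in (3). Return the most probable atom if it has this label, and any atom with this label otherwise. The conditional mean does at least as well as this estimator, so
$$
(1-t)^2\mathcal L_k(t)\leqslant\Delta^2(1-P_k(t))+O\big(\lambda^{-2}e^{-\gamma'/\lambda^2}\big)\leqslant2\delta'\Delta^2
$$
for small $\lambda$. It remains to note that $(1-\delta')/(4\delta')\geqslant1/\delta$. ∎

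### A.5 The factor $k$ (Proposition 4)

*Proof of (1).* For every Borel set $A$,
$$
\overline\pi_k(A)\leqslant\sum_{j=1}^k\mathbb P\big((X^1,Y^j)\in A\big)=k\,(\mu\otimes\nu)(A).
$$
Take for $A$ the set on which the best guessing rule for $\mu\otimes\nu$ fails, and use (1). ∎

*Proof of (2).* Choose $\eta>0$ small and $c>0$ large, so that $k\big((1-\eta)\Phi(c)\big)^{k-1}>k-\delta$ for all $k\in[K]$. For large $\lambda$, set $p=e^{\lambda c-\lambda^2/2}$ and
$$
(sv_1,sv_2,sv_3)=(-3\lambda,\ 0,\ \lambda),\qquad(q_1,q_2,q_3)=(1-\eta-p,\ p,\ \eta).
$$
Note that $\varphi(w-\lambda)=p\,e^{\lambda(w-c)}\varphi(w)$.

For $k=1$, guess the atom by comparing $W$ with $-3\lambda/2$ and with $c$. Using $\Phi(-x)\leqslant\varphi(x)/x$, we obtain, as $\lambda\to\infty$,
$$
1-P_1(t)\leqslant p\,\Phi(-c)+\Phi(-3\lambda/2)+\Phi(c-\lambda)=p\,\big(\Phi(-c)+o(1)\big).
$$

On the line, the optimal matching is monotone. A source at $x$ receives $v_2$ whenever it is the largest source and the target batch consists of one $v_2$ and $k-1$ copies of $v_1$. It receives $v_3$ whenever all targets equal $v_3$. Hence
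$$
g_2(w)\geqslant p\,k\big(q_1\Phi(w)\big)^{k-1}\varphi(w),\qquad
g_3(w)\geqslant p\,\eta^ke^{\lambda(w-c)}\varphi(w).
$$
By (1), $1-P_k(t)\geqslant\int_c^\infty\min(g_2,g_3)$. Fatou's lemma gives
$$
\liminf_{\lambda\to\infty}\frac{1-P_k(t)}p\geqslant k\big((1-\eta)\Phi(c)\big)^{k-1}\Phi(-c)>(k-\delta)\,\Phi(-c).
$$
The stated bound thus holds for all $k\in[K]$ once $\lambda$ is large.

Finally, $P_1(t)<1$ because all the $g_j$ are positive. For $k<K$, part (1) then gives $1-P_{k+1}(t)>k(1-P_1(t))\geqslant1-P_k(t)$. ∎

## B Proofs for Section 4

For $\overline\pi_k$, we use the version $a_j(x)=\mathbb P(Y^{\sigma(1)}=v_j)$ obtained by fixing $X^1=x$. It is defined for every $x$.

### B.1 Integrated error (Proposition 5)

*Proof.* Let $\psi_j$ be optimal semidiscrete dual weights, and set $c_j(x)=\|x-v_j\|^2-\psi_j$. Then $T^\star(x)$ is the atom minimizing $c_j(x)$ (Peyré and Cuturi, 2019, Section 5). Write $Y=v_J$ and $D=c_J(X)-\min_lc_l(X)$. Since $Y$ and $T^\star(X)$ have the same law, $\mathbb ED=b_k$.

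Guess the index $l$ minimizing $c_l(W)+s\|v_l\|^2$. Up to a term independent of $l$, this quantity equals $c_l(X)+s\|v_l-v_J\|^2$. The rule can therefore fail only if $D\geqslant s\,\mathrm{sep}^2$. Integrating against $\mathrm ds=\mathrm dt/(1-t)^2$ proves the inequality.

For equidistant atoms, the rule does fail whenever $D>s\,\mathrm{sep}^2$. It remains to show that the rule is optimal when $\nu$ is also uniform. Translate the atoms to have mean zero. They then have equal norms, and the reflection $\mathsf R$ across $(v_j-v_l)^\perp$ exchanges $v_j$ and $v_l$ and fixes the other atoms. By symmetry, we may take the $\psi_j$ equal, so the rule maximizes $\langle W,v_l\rangle$. Symmetry also gives $g_l(w)=g_j(\mathsf Rw)$.

Suppose that $\langle w,v_j-v_l\rangle\geqslant0$, so that $w=\mathsf Rw+\theta(v_j-v_l)$ with $\theta\geqslant0$. The atom $v_j$ maximizes $\langle v_j-v_l,\cdot\rangle$. Moving the first source by $\theta(v_j-v_l)$ thus adds most to the scores of the permutations that assign it $v_j$. Hence $a_j(w-sv_j)\geqslant a_j(\mathsf Rw-sv_j)$.

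We also have $\|w-sv_j\|\leqslant\|\mathsf Rw-sv_j\|$. Therefore $g_j(w)\geqslant g_l(w)$, and the rule is optimal. Monotonicity in $k$ follows from (F1). ∎

### B.2 Terminal asymptotics (Proposition 6)

*Proof.* Set $h=s\,\mathrm{sep}/2$. By (1),
$$
\int\min(g_1,g_2)\leqslant1-P_k(t)\leqslant\sum_{i<j}\int\min(g_i,g_j).
$$
Since $a_j\leqslant1$, each pair other than $\{1,2\}$ contributes at most $2\Phi(-s\|v_i-v_j\|/2)=o(\Phi(-h))$.

Fix $z\in e^\perp$ and the rest of the batch. For large $R$, the source $z+Re$ is matched to a target with the largest coordinate along $e$. That target is $v_1$ with probability $A_{1,k}$. Thus $a_1(z+Re)\to A_{1,k}$ as $R\to\infty$, and likewise $a_2(z-Re)\to A_{2,k}$.

Substitute $w=s(v_1+v_2)/2+z+(x/h)e$, and use $\varphi(h\pm x/h)=\varphi(h)e^{\mp x-x^2/(2h^2)}$. Dominated convergence, with the bound $\varphi(z)e^{-|x|}$, gives
$$
\frac h{\varphi(h)}\int\min(g_1,g_2)\longrightarrow\int_{\mathbb R}\min\big(A_{1,k}e^{-x},A_{2,k}e^{x}\big)\,\mathrm dx=2\sqrt{A_{1,k}A_{2,k}} .
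$$
Since $\varphi(h)/h\sim\Phi(-h)$, the equivalent follows. For the ratio, write
$$
A_{i,k+1}=\int_{\alpha_i-q_i}^{\alpha_i}(k+1)x^k\,\mathrm dx<\frac{k+1}k\,\alpha_iA_{i,k}.
$$
As $\alpha_1+\alpha_2\leqslant1$, we have $\sqrt{\alpha_1\alpha_2}\leqslant1/2$, which gives the claim. ∎

### B.3 Entropic plans (Proposition 7)

*Proof.* With $\beta=2/\varepsilon$, the entropic plan has assignment probabilities
$$
a_j(x)=c_je^{\beta\langle x,v_j\rangle}f(x),\qquad f(x)=\Big(\sum_lc_le^{\beta\langle x,v_l\rangle}\Big)^{-1},
$$
for some constants $c_j>0$ (Peyré and Cuturi, 2019, Section 5). The function $f$ is log-concave.

**Step 1: Interpolation.** For $\tau>0$, set $\rho=e^{-\tau}$ and $\varsigma=\sqrt{1-\rho^2}$. With $N\sim\mu$, define
$$
a_j^\tau(x)=\mathbb E\,a_j(\rho x+\varsigma N),\qquad
g_j(w)=(\varphi a_j^\tau)(w-sv_j),\qquad
B_j(w)=(\nabla\log a_j^\tau)(w-sv_j).
$$
The Ornstein–Uhlenbeck equation $\partial_\tau(\varphi a_j^\tau)=\operatorname{div}(\varphi\nabla a_j^\tau)$ and the definition of $g_j$ give
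$$
\partial_\tau g_j=\operatorname{div}(g_jB_j),\qquad\nabla\log g_j=B_j+sv_j-w. \tag{6}
$$
Each $a_j$ has bounded derivatives and satisfies $\|\nabla a_j\|\leqslant Ca_j$. Hence $B_j$ is bounded, and $g_j$ and its derivatives have Gaussian decay. This justifies the differentiation and integration by parts below.

**Step 2: A pairwise inequality.** Let $\chi(z)=-\log\mathbb Ef(z+\varsigma N)$. Convolution preserves log-concavity (Prékopa, 1973), so $\chi$ is convex. Up to a constant, $\|z\|^2/(2\varsigma^2)-\chi(z)$ is the logarithm of a Laplace transform, so it is convex too. Thus $0\preceq\nabla^2\chi\preceq\varsigma^{-2}I_d$.

Completing the square shows that $a_j^\tau(x)$ is proportional to $\exp\big(\beta\rho\langle x,v_j\rangle-\chi(\rho x+\varsigma^2\beta v_j)\big)$. With $\kappa=\varsigma^2\beta-\rho s$, it follows that
$$
B_j(w)=\rho\big(\beta v_j-\nabla\chi(\rho w+\kappa v_j)\big).
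$$
The two bounds on $\nabla^2\chi$, together with $\kappa\leqslant\varsigma^2\beta$, give
$$
\langle B_j-B_l,v_j-v_l\rangle\geqslant\rho\Big(\beta-\frac{\max(\kappa,0)}{\varsigma^2}\Big)\|v_j-v_l\|^2\geqslant0. \tag{7}
$$

**Step 3: Monotonicity along the interpolation.** For $p>1$, set $G_p=(\sum_jg_j^p)^{1/p}$ and $\theta_j=(g_j/G_p)^p$, so that $\sum_j\theta_j=1$. By (6) and an integration by parts,
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm d\tau}\int G_p
&=\sum_j\int(g_j/G_p)^{p-1}\operatorname{div}(g_jB_j)\\
&=-(p-1)\int G_p\sum_j\theta_j\Big\langle B_j,\ \nabla\log g_j-\sum_l\theta_l\nabla\log g_l\Big\rangle\\
&=-\frac{p-1}2\int G_p\sum_{j,l}\theta_j\theta_l\Big(\|B_j-B_l\|^2+s\langle B_j-B_l,v_j-v_l\rangle\Big).
\end{aligned}
$$
This is nonpositive by (7).

We have $a_j^\tau\to a_j$ as $\tau\to0$, and $a_j^\tau\to q_j$ as $\tau\to\infty$. By dominated convergence, $\int G_p$ is therefore at least as large for $\pi_\varepsilon$ as for $\mu\otimes\nu$. Letting $p\to\infty$ and using (1) yields $P^{\pi_\varepsilon}(t)\geqslant P_1(t)$. ∎
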